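# Model Revision for Description Logic Concepts: The Largest Compatible Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a description logic concept can be rationally revised by a set of models to be added and a set to be removed, in the sense of Ozaki and Ribeiro (2026). We determine the largest revision-compatible class for ALC, EL⊥ and EL concepts, for arbitrary signatures and arbitrary sets of models. In these logics, whenever a rational revision operator exists, composing rational eviction and reception in either order yields one. The characterisation answers the open question on EL⊥ negatively for every finite signature with at least two symbols. For finite sets of finite models over a finite signature, deciding compatibility is in polynomial time for ALC, PSpace-complete for EL⊥ and ExpTime-complete for EL. The last two problems become coNP-complete on trees.

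## 1 Introduction

A concept in an ontology often has to be corrected because it misclassifies some observed objects. In *model change*, the observations are pointed interpretations. They may be removed from the concept (*eviction*), added to it (*reception*), or some added and others removed (*revision*). The result must again be a concept, and it should stay close to the old one. Whether this is possible depends on both the logic and the observations.

**Example 1.** Noor is writing a field guide with two attributes, Flies and Swims. She describes birds by the concept Flies. A ranger shows her a penguin, which only swims and is a bird, and a tortoise, which does neither and is not a bird. In ALC she can adopt Flies ⊔ Swims. In EL⊥, the concept Swims separates the two animals, but it gives up birds that she had accepted, although the tortoise never conflicted with her description. The only EL⊥ concept that keeps those birds and admits the penguin is ⊤, which admits the tortoise.

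**Example 2.** Suppose the ranger shows a duck, which flies and swims, in place of the penguin. The most general EL⊥ concepts that rule out the tortoise are Flies and Swims, and the duck satisfies both. Whatever her initial description, Noor can now rule out the tortoise and then admit the duck without bringing the tortoise back.

Ozaki and Ribeiro (2026) give four postulates for revision and call a class of inputs *revision-compatible* if some operator on it satisfies them. For ALC over a finite signature, they prove compatibility of one class: the separable pairs of bisimulation closures of finite sets of finite trees. They leave EL⊥ open. After preliminaries (Sec. 2), we contribute:

- exact conditions for eviction and reception in ALC, EL⊥ and EL (Sec. 3);
- a converse to their theorem relating revision to eviction and reception, for logics with conjunction (Sec. 4);
- the largest revision-compatible class for each of the three logics, which settles the open question (Sec. 5); and
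- the complexity of deciding compatibility for finite inputs (Sec. 6).

Proofs are in the appendix.

**Related Work** Eviction and reception are due to Guimarães et al. (2023), and revision by models to Ozaki and Ribeiro (2026). The latter show by an example that composing eviction and reception can fail to produce a revision. We show that, in our three logics, it fails only on pairs for which no rational operator exists. The composition is an analogue of the Levi identity (Alchourrón et al., 1985).

Our treatment of EL uses the homomorphism characterisation of subsumption (Baader et al., 1999) and the distributive structure of EL concepts (Kriegel, 2018). What we call obstructions are the weakly most-general fittings of ten Cate et al. (2023) for a set of negative examples. Those authors also relate finite bases of most-general fittings to dualities. Fitting asks for one concept that separates the examples, and is ExpTime-complete for EL (Funk et al., 2019). Revision turns out to require that *every* obstruction separates them.

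## 2 Preliminaries

A *satisfaction system* consists of a language, a set $\mathfrak M$ of models, and a relation saying which models satisfy which sets of formulae (bases). We write FR for the family of sets of models defined by finite bases, and identify a finite base with its set of models. The system is *conjunctive* if FR is closed under binary intersection, and *Boolean* if FR is also closed under complement.

A set $Y$ *excludes* $M$ if $Y\cap M=\emptyset$. In a conjunctive system, a minimal FR superset of $M$ is the least one. If it exists, we call it $\mathrm{hull}(M)$.

**Model Change** A set $M\subseteq\mathfrak M$ is *evictable* if $B\setminus M$ has a maximal FR subset for every $B\in\mathrm{FR}$. It is *receivable* if $B\cup M$ has a minimal FR superset for every $B\in\mathrm{FR}$. A class of sets is eviction-compatible (reception-compatible) if its members are evictable (receivable). On such classes, rational operators $\mathsf{evc}$ and $\mathsf{rcp}$ exist, and they return such maximal and minimal sets (Guimarães et al., 2023).

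A *binary class* is a set of pairs $(M^+,M^-)$ of sets of models. Let
$$\chi(M^+,M^-)=\{Y\in\mathrm{FR}\mid M^+\subseteq Y,\ Y\cap M^-=\emptyset\}.$$
The pair is *realisable* if this set is non-empty. We write $\chi$ when the pair is clear. A revision operator is *rational* if its results $Z=\mathsf{rev}(B,M^+,M^-)$ satisfy:

- **(success)** $Z\in\chi$;
- **(vacuous-expansion)** if $M^+\subseteq B$ then $Z\subseteq B$;
- **(vacuous-removal)** if $B$ excludes $M^-$ then $B\subseteq Z$;
- **(circumspection)** if $Y\in\chi$ and $B\cap Z\subseteq Y\subseteq B\cup Z$ then $Y=Z$.

The last postulate says that the symmetric difference $B\oplus Z$ is minimal among members of $\chi$. Ozaki and Ribeiro (2026) prove this form equivalent, given success, to their original one.

A binary class is *revision-compatible* if it has a rational operator. We call a pair *revisable* if the class containing only that pair is revision-compatible. The postulates constrain each input separately, so the revisable pairs form the largest revision-compatible class.

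**DL Concepts** A signature is a finite or countably infinite set of concept names and role names. EL concepts are built from ⊤ and concept names using ⊓ and $\exists r.C$. EL⊥ adds ⊥, and ALC adds negation. Models are pointed interpretations, which we denote by their distinguished elements. All three systems are conjunctive, and ALC is Boolean. Their concepts are invariant under bisimulation.

The *height* of a model is the supremum of the lengths of paths from its distinguished element. The *depth* of a concept is its nesting depth of quantifiers.

**Atoms** An *atom* is a concept name or an EL concept $\exists r.C$, taken up to equivalence. Let $\mathrm{at}(M)$ be the set of atoms true in all members of $M$. This defines $\mathrm{at}(x)$ for a model $x$ and $\mathrm{at}(C)$ for a concept $C$. A model is *universal* if it satisfies all atoms.

Every EL concept $C$ has a finite tree-shaped *canonical model*, which satisfies exactly the EL concepts entailed by $C$. Moreover, $C\sqsubseteq D$ iff the tree of $D$ maps homomorphically to that of $C$ (Baader et al., 1999). This gives the following facts for EL concepts.

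- $\mathrm{at}(\top)=\emptyset$, $\mathrm{at}(A)=\{A\}$, $\mathrm{at}(C\sqcap D)=\mathrm{at}(C)\cup\mathrm{at}(D)$, and $\mathrm{at}(\exists r.C)=\{\exists r.D\mid C\sqsubseteq D\}$.
- $x\models C$ iff $\mathrm{at}(C)\subseteq\mathrm{at}(x)$, and $C\sqsubseteq D$ iff $\mathrm{at}(D)\subseteq\mathrm{at}(C)$.
- The sets $\mathrm{at}(C)$ are exactly the finite sets of atoms closed under entailment. In particular, an EL concept has finitely many generalisations.

We also use two standard facts on finite models. First, $\mathrm{at}(x)\subseteq\mathrm{at}(y)$ iff $y$ simulates $x$, which is decidable in polynomial time. Second, the atoms of a direct product are those common to its factors.

## 3 Eviction and Reception: DL Concepts

We first identify the evictable and the receivable sets. Table 1 collects the answers.

| Logic | $M$ is evictable | $M$ is receivable |
|---|---|---|
| ALC | iff $M$ has a hull | iff $M$ has a hull |
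| EL⊥ | always | iff $M=\emptyset$ or $\mathrm{at}(M)$ is finite |
| EL | iff some EL concept excludes $M$ | always |

*Table 1: Eviction and reception over arbitrary signatures. The entry for eviction in EL⊥ is due to Ozaki and Ribeiro (2026).*

**Theorem 3.** *In a Boolean system, $M$ is evictable iff it is receivable iff it has a hull. In that case, eviction returns $B\setminus\mathrm{hull}(M)$ and reception returns $B\cup\mathrm{hull}(M)$.*

For instance, the finite model property implies that the set of finite models of an ALC concept $C$ has hull $C$, over any signature. Call a set *finitely generated* if it meets only finitely many bisimilarity classes. Among such sets, the restriction to finite trees and finite signatures cannot be relaxed.

**Theorem 4.** *A non-empty finitely generated set has a hull in ALC iff the signature is finite and each member is bisimilar to a finite tree. The hull then consists of the models that satisfy the same ALC concepts as some member.*

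**Theorem 5.** *The conditions for EL⊥ and EL in Table 1 hold. In EL⊥, a set is receivable iff it has a hull. For every EL concept $B$ and every set $M$,*
$$\mathrm{at}(\mathrm{hull}(B\cup M))=\mathrm{at}(B)\cap\mathrm{at}(M).$$

## 4 Model Revision

A binary class is *decomposable* if, with $(M^+,M^-)$, it contains $(M^+,\emptyset)$ and $(\emptyset,M^-)$. Ozaki and Ribeiro (2026) prove that revision-compatibility of such a class implies compatibility with reception and eviction. Example 1 shows that the converse needs a further condition.

**Definition 6.** A pair $(M^+,M^-)$ is *stable* if $\chi(B\cup M^+,M^-)\neq\emptyset$ for every $B\in\mathrm{FR}$ that excludes $M^-$.

**Theorem 7.** *In a conjunctive system, let $M^+$ be receivable and $M^-$ evictable. The following are equivalent.*

1. *$(M^+,M^-)$ is revisable.*
2. *$(M^+,M^-)$ is stable.*
3. *For all rational $\mathsf{evc}$ and $\mathsf{rcp}$, the map $B\mapsto\mathsf{rcp}(\mathsf{evc}(B,M^-),M^+)$ satisfies the four postulates.*

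*Consequently, a decomposable class in a conjunctive system is revision-compatible iff each of its pairs is stable, has receivable $M^+$ and has evictable $M^-$.*

## 5 Revision: DL Concepts

For our three logics, decomposability is not needed, and stability takes a concrete form.

**Definition 8.** An *obstruction* of $M$ is a most general EL⊥ concept that excludes $M$.

Since EL concepts have finitely many generalisations, every EL⊥ concept that excludes $M$ entails an obstruction of $M$. The concept ⊥ is an obstruction iff no EL concept excludes $M$. The obstructions of a single non-universal model are the most general atoms false in it. Consider the condition

> **(O)** every member of $M^+$ satisfies every obstruction of $M^-$.

Our main result is the following.

**Theorem 9.** *Over any signature, a binary class is revision-compatible iff each of its pairs satisfies the respective condition below.*

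- *(a) For ALC, and for every Boolean system: $M^+$ and $M^-$ have hulls, and these are disjoint. The only rational result is then $(B\setminus\mathrm{hull}(M^-))\cup\mathrm{hull}(M^+)$.*
- *(b) For EL⊥: either $M^+=\emptyset$, or $\mathrm{at}(M^+)$ is finite and (O) holds.*
- *(c) For EL: some EL concept excludes $M^-$, and (O) holds.*

*In each case, on a revision-compatible class, rational eviction and rational reception exist, and composing them in either order gives a rational revision operator.*

By Theorems 4 and 9(a), the ALC class of Ozaki and Ribeiro is optimal among finitely generated inputs. The largest class goes beyond such inputs. Over any signature, it contains the pair formed by the finite models of $C$ and those of $D$ whenever $C\sqcap D$ is unsatisfiable.

For finite $M^-$, condition (O) can be checked on two models at a time. Call $n\in M^-$ *maximal* if no $n'\in M^-$ has $\mathrm{at}(n)\subsetneq\mathrm{at}(n')$.

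**Lemma 10.** *If $M^-$ is finite, then (O) holds iff every $p\in M^+$ satisfies every obstruction of every maximal $n\in M^-$.*

We can now answer the open question.

**Corollary 11.** *Fix a finite signature, and take the class of realisable pairs of bisimulation closures of finite sets of finite trees. EL⊥ is revision-compatible on this class iff the signature has at most one symbol.*

**Example 12.** Over $\{A,r\}$, let $n$ be an $r$-path with two edges in which only the root satisfies $A$. Its obstructions are $\exists r.A$, $\exists r.\exists r.A$ and $\exists r^3.\top$. A finite tree $p$ thus forms a revisable pair $(\{p\},\{n\})$ exactly when it satisfies all three. Ozaki and Ribeiro (2026, Example 17) show that composition fails when $p$ is the canonical model of $\exists r.A$. By Theorem 9, every other operator also violates a postulate on that pair.

The negative part of Corollary 11 comes from vacuous-removal, which may demand a result that success forbids. We can restrict the demand to the cases where it can be met:

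- **(guarded-removal)** if $\chi(B\cup M^+,M^-)\ne\emptyset$ then $B\subseteq Z$.

On stable pairs, this is the same as vacuous-removal.

**Theorem 13.** *In EL⊥, a binary class has an operator satisfying success, vacuous-expansion, guarded-removal and circumspection iff each of its pairs is realisable and has receivable $M^+$. In particular, the class in Corollary 11 has such an operator for every finite signature.*

## 6 Deciding Compatibility

The *revisability problem* takes a finite signature and two finite sets $M^+,M^-$ of finite models, and asks whether the pair is revisable. Passing to bisimulation closures does not change the answer.

**Theorem 14.** *The revisability problem has the complexity shown in Table 2. All lower bounds hold with one positive and one negative model. The coNP and PSpace lower bounds hold over one role name and three concept names.*

| Input models | ALC | EL⊥ | EL |
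|---|---|---|---|
| trees | in P | coNP-complete | coNP-complete |
| acyclic | in P | PSpace-complete | PSpace-complete |
| arbitrary finite | in P | PSpace-complete | ExpTime-complete |

*Table 2: Complexity of revisability.*

In EL⊥, revisability is therefore easier than realisability, unless PSpace = ExpTime. The reason is that, for non-empty $M^+$, Theorem 9(b) and Lemma 10 force each maximal negative model to have finitely many obstructions. Their depth is then small.

**Lemma 15.** *Let $n$ be a non-universal element of an interpretation with $N$ elements over a finite signature. Either all obstructions of $n$ have depth at most $N$, or their depths are unbounded. Which case holds is decidable in polynomial time, and the first holds if the interpretation is acyclic.*

## 7 Conclusion

We have determined the inputs on which ALC, EL⊥ and EL concepts can be rationally revised, and the complexity of recognising them in the finite case. On these inputs, a rational operator can be assembled from eviction and reception. For EL⊥, the original postulates are demanding, but guarding one of them admits every realisable pair with a receivable positive part. A natural next step is EL⊥ under a background ontology, where a concept can have infinitely many generalisations.

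## A Proofs for Section 3

**Proof of Theorem 3.** Let $H=\mathrm{hull}(M)$. A set in FR contains $M$ iff it contains $H$. By complementation, it excludes $M$ iff it excludes $H$. So $B\cup H$ is the least FR superset of $B\cup M$, and $B\setminus H$ is the greatest FR subset of $B\setminus M$.

Conversely, receiving $M$ into $\emptyset$ gives a hull. Evicting $M$ from $\mathfrak M$ gives a maximal FR set that excludes $M$, and its complement is a hull. ∎

**Proof of Theorem 4.** We use standard facts on unfoldings and characteristic concepts (Goranko and Otto, 2007). Call two models *equivalent* if they satisfy the same ALC concepts. Let $m_1,\dots,m_j\in M$ represent the bisimilarity classes met by $M$.

Suppose a concept $H$ of depth $k$ defines the hull. Every model $x$ of $H$ is equivalent to some $m_i$. Otherwise, choose $C_i$ true in $m_i$ and false in $x$ for each $i$. Then $H\sqcap\bigsqcup_i C_i$ would be a smaller superset of $M$. So $H$ has only finitely many pairwise inequivalent models.

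Suppose the signature is infinite. Then infinitely many names do not occur in $H$. For each such name, modify $m_1$ so that it holds at the distinguished element (as a loop, for a role name) and the other such names are empty. This gives infinitely many inequivalent models of $H$, a contradiction.

Suppose some $m_i$ has height greater than $k$. Unfold it, delete all nodes below depth $k$, and attach a path with $\ell$ edges to a node at depth $k$. The result satisfies $H$ and has height $k+\ell$. Over a finite signature, "height at least $h$" is expressible, so these models are pairwise inequivalent. This is again a contradiction.

Thus the signature is finite and all heights are at most $k$. By induction on $k$, there are finitely many bisimilarity classes of height at most $k$, and each contains a finite tree.

For the converse, let the signature be finite and all heights be at most $k$. Up to equivalence, there are finitely many concepts of depth at most $k+1$. Let $K_i$ be the conjunction of those true in $m_i$. A model $x$ of $K_i$ agrees with $m_i$ on all these concepts, so it has height at most $k$.

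On models of height at most $k$, an existential restriction nested inside $k$ others can be replaced by ⊥. Hence $x$ is equivalent to $m_i$. Every FR superset of $M$ therefore contains $\bigsqcup_i K_i$, which is the hull. ∎

**Proof of Theorem 5.** Let $B$ be an EL concept. An EL concept $C$ contains $B\cup M$ iff $\mathrm{at}(C)\subseteq\mathrm{at}(B)\cap\mathrm{at}(M)$. The right-hand side is finite and closed under entailment, so it defines the hull. This proves the formula and settles reception in EL.

In EL⊥, only the base ⊥ remains, so $M$ is receivable iff it has a hull. The hull of $\emptyset$ is ⊥. A hull of $M\neq\emptyset$ is an EL concept whose atoms are exactly $\mathrm{at}(M)$, and such a concept exists iff $\mathrm{at}(M)$ is finite.

If some EL concept $C$ lies within $B\setminus M$, one of its finitely many generalisations is a maximal FR subset of $B\setminus M$. If there is no such $C$, then ⊥ serves in EL⊥. In EL, such a $C$ exists for all $B$ iff some EL concept $D$ excludes $M$, since we can take $C=B\sqcap D$. ∎

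## B Proofs for Section 4

**Proof of Theorem 7.** Success and vacuous-removal give (1)⇒(2), and (3)⇒(1) is immediate. Assume (2). Let $E$ be a maximal FR subset of $B\setminus M^-$, and let $Z=\mathrm{hull}(E\cup M^+)$.

- *Success.* By stability, some FR set contains $E\cup M^+$ and excludes $M^-$. It contains $Z$, so $Z\in\chi$.
- *Vacuous-expansion.* If $M^+\subseteq B$, then $E\cup M^+\subseteq B$, so $Z\subseteq B$.
- *Vacuous-removal.* If $B$ excludes $M^-$, then $B=E\subseteq Z$.
- *Circumspection.* Let $Y\in\chi$ with $B\cap Z\subseteq Y\subseteq B\cup Z$. Since $E\subseteq B\cap Z$, we have $E\cup M^+\subseteq Y$, so $Z\subseteq Y$. The FR set $Y\cap B$ lies between $E$ and $B\setminus M^-$, so it equals $E$. Hence $Y\subseteq E\cup Z=Z$.

It remains to see that a decomposable revision-compatible class has receivable $M^+$ and evictable $M^-$. By success, vacuous-removal and circumspection, the result for $(M^+,\emptyset)$ is a minimal FR superset of $B\cup M^+$. By success, vacuous-expansion and circumspection, the result for $(\emptyset,M^-)$ is a maximal FR subset of $B\setminus M^-$. ∎

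## C Proofs for Section 5

**Lemma 16.** *In a conjunctive system with $\emptyset\in\mathrm{FR}$, if $Z$ satisfies success and circumspection for the base $\emptyset$, then $Z=\mathrm{hull}(M^+)$.*

*Proof.* The set $Z$ is minimal in $\chi$. If $W\in\mathrm{FR}$ contains $M^+$, then $Z\cap W\in\chi$, so $Z\subseteq W$. ∎

**Proof of Theorem 9.** It suffices to consider one pair.

*(a)* Let the pair be revisable. By Lemma 16, $H^+=\mathrm{hull}(M^+)$ exists and excludes $M^-$. The result $Z$ for the base $\mathfrak M$ is maximal in $\chi$. If $W\in\mathrm{FR}$ excludes $M^-$, then $Z\cup W\in\chi$, so $W\subseteq Z$. Hence the complement of $Z$ is a hull $H^-$ of $M^-$. Taking $W=H^+$ shows that the hulls are disjoint.

Conversely, let $H^+$ and $H^-$ be disjoint hulls. If $B$ excludes $M^-$, so does $B\cup H^+$. Thus the pair is stable, and it is revisable by Theorems 3 and 7.

Both compositions return $Z^*=(B\setminus H^-)\cup H^+\in\chi$. Every $Y\in\chi$ contains $H^+$ and excludes $H^-$, so
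$$B\oplus Z^*=(B\cap H^-)\cup(H^+\setminus B)\subseteq B\oplus Y.$$
Circumspection therefore allows no other result.

*(b)* We first show that stability is equivalent to (O). Suppose the pair is stable and $O$ is an obstruction of $M^-$. Some FR set contains $O\cup M^+$ and excludes $M^-$. By maximality it equals $O$, so $M^+\subseteq O$. Conversely, any $B$ that excludes $M^-$ entails an obstruction. Under (O), this obstruction belongs to $\chi(B\cup M^+,M^-)$.

A revisable pair has receivable $M^+$, by Lemma 16 and Theorem 5. Every set is evictable, and (O) is trivial for $M^+=\emptyset$. So (b) follows from Theorems 5 and 7.

*(c)* Success requires an EL concept that excludes $M^-$. Given one, $M^-$ is evictable and all its obstructions are EL concepts, so stability is equivalent to (O) as in (b). Every set is receivable, and Theorem 7 applies.

*The order of composition.* Theorem 7 covers eviction followed by reception. For the other order in EL⊥ and EL, let $H=\mathrm{hull}(B\cup M^+)$ and let $Z$ be a maximal FR subset of $H\setminus M^-$.

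By stability, some $Y_0\in\chi$ contains $Z$. Maximality gives $Y_0\cap H=Z$, so $M^+\subseteq Z$ and success holds. For the other postulates, let $Y\in\chi$ satisfy $B\cap Z\subseteq Y\subseteq B\cup Z$.

- If $M^+\subseteq B$, then $H=B$. So $Z\subseteq Y\subseteq B$, which gives vacuous-expansion, and $Y=Z$ by maximality.
- If $B$ excludes $M^-$, so does $H$, by stability. Thus $Z=H\supseteq B$, which gives vacuous-removal. Also $B\cup M^+\subseteq Y\subseteq H$, so $Y=Z$.
- Otherwise $B$, $Y$ and $Z$ are satisfiable. The canonical model of $Y$ lies in $B\cup Z$, so $Y\subseteq B$ or $Y\subseteq Z$. As $M^+\not\subseteq B$, we get $Y\subseteq Z$. Moreover,
$$\mathrm{at}(Y)\subseteq(\mathrm{at}(B)\cup\mathrm{at}(Z))\cap\mathrm{at}(M^+)\subseteq\mathrm{at}(H)\cup\mathrm{at}(Z)=\mathrm{at}(Z).$$
So $Z\subseteq Y$ as well. ∎

**Proof of Lemma 10.** If some negative model is universal, both conditions say that $M^+=\emptyset$. Assume that none is. Then all the obstructions involved are EL concepts.

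Assume (O), and let the atom $\alpha$ be an obstruction of a maximal $n$. For each $n'\in M^-$ with $\mathrm{at}(n')\neq\mathrm{at}(n)$, choose $\beta_{n'}\in\mathrm{at}(n)\setminus\mathrm{at}(n')$. The conjunction $C$ of $\alpha$ and all $\beta_{n'}$ excludes $M^-$, so it entails an obstruction $O$ of $M^-$. The only atom of $\mathrm{at}(C)$ false in $n$ is $\alpha$. Hence $\alpha\in\mathrm{at}(O)$, and all positive models satisfy $\alpha$.

Conversely, let $O$ be an obstruction of $M^-$. For each maximal $n$, it entails an obstruction $\alpha_n$ of $n$. The conjunction of the $\alpha_n$ excludes $M^-$ and generalises $O$, so it is equivalent to $O$. All positive models satisfy this conjunction. ∎

**Proof of Corollary 11.** Let $n$ be a single point with no labels or edges. Its obstructions are the concept names and the concepts $\exists r.\top$, one for each symbol. If there are two symbols, let $p$ be the canonical model of one obstruction. That obstruction separates $p$ from $n$, but $p$ violates another one. So the pair of their bisimulation closures is realisable and not revisable.

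With at most one symbol, the EL⊥ concepts form a chain under entailment. Then $M^-$ has a single obstruction, which contains every member of $\chi$. So realisability implies (O). Also, $\mathrm{at}(M^+)$ is finite whenever $M^+$ contains a finite tree. Theorem 9(b) applies. ∎

**Proof of Theorem 13.** Necessity follows from success, Lemma 16 and Theorem 5. For sufficiency, pairs with $M^+=\emptyset$ are revisable, and vacuous-removal implies guarded-removal.

So let $M^+\neq\emptyset$. Then $\mathrm{at}(M^+)$ is finite, and $\chi$ is finite and non-empty. Given $B$, choose $Z_0\in\chi$ by the first applicable rule:

1. if $B\in\chi$, take $B$;
2. if $M^+\subseteq B$, take $B\cap Y$ for some $Y\in\chi$;
3. if some member of $\chi$ contains $B$, take that member;
4. otherwise, take any member.

The set $Z_0$ satisfies vacuous-expansion and guarded-removal, because the premises of both hold together only if $B\in\chi$.

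Since $\chi$ is finite, we can choose $Z\in\chi$ with $B\oplus Z$ minimal and contained in $B\oplus Z_0$. It satisfies circumspection. From $B\cap Z_0\subseteq Z\subseteq B\cup Z_0$, we see that $Z_0\subseteq B$ implies $Z\subseteq B$, and that $B\subseteq Z_0$ implies $B\subseteq Z$. So $Z$ satisfies the other two postulates as well. ∎

## D Proofs for Section 6

For an EL concept $C$, obtain $C|_k$ by replacing with ⊤ every existential restriction nested inside $k$ others. Then $C\sqsubseteq C|_k$, and the two concepts entail the same EL concepts of depth at most $k$.

**Proof of Lemma 15.** As in simulation-based minimisation (Bustan and Grumberg, 2003), we disregard dominated successors. Call an $r$-edge from $x$ to $y$ *essential* if $y$ is not universal and $\mathrm{at}(y)$ is maximal among the $r$-successors of $x$. Essential edges can be computed in polynomial time.

*Claim 1. If a path of $\ell\geq1$ essential edges starts at $n$, then $n$ has an obstruction of depth at least $\ell$.*

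Let the path be $n=x_0,\dots,x_\ell$, with roles $r_1,\dots,r_\ell$. By maximality, there is an EL concept $G_i$ that is true in $x_i$ and false in every $r_i$-successor $y$ of $x_{i-1}$ with $\mathrm{at}(y)\ne\mathrm{at}(x_i)$. Choose $C_\ell$ false in $x_\ell$, and put
$$C_{i-1}=\exists r_i.(G_i\sqcap C_i).$$
By downward induction, $C_i$ is false in $x_i$. So $C_0$ entails an obstruction of $n$.

Replacing $C_\ell$ by ⊤ makes $C_0$ true in $n$ and does not change $C_0|_{\ell-1}$. Hence $n$ satisfies $C_0|_{\ell-1}$, and the obstruction has depth at least $\ell$.

*Claim 2. If all essential paths from $x$ have at most $\ell$ edges, and $C$ is false in $x$, then $C|_{\ell+1}$ is false in $x$.*

We use induction on $\ell$. Some conjunct of $C$ is false in $x$. If it is a concept name, we are done. Otherwise it has the form $\exists r.D$.

Let $y$ be any $r$-successor of $x$, and choose an $r$-successor $y'$ with maximal $\mathrm{at}(y')\supseteq\mathrm{at}(y)$. As $D$ is false in $y'$, the edge to $y'$ is essential. So $\ell\ge1$, and by induction $D|_\ell$ is false in $y'$, hence in $y$. Thus $\exists r.(D|_\ell)$ is false in $x$, which proves the claim.

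If essential edges lead from $n$ to a cycle of essential edges, Claim 1 gives unbounded depth. Otherwise Claim 2 applies with $\ell=N-1$. Every obstruction $O$ is then equivalent to $O|_N$. ∎

### Upper bounds in Theorem 14

**ALC.** Finite models satisfy the same ALC concepts iff they are bisimilar. By Theorems 4 and 9(a), a pair is revisable iff no input model reaches a cycle and no positive model is bisimilar to a negative one. Both tests take polynomial time.

**Witnesses.** Now consider EL⊥ and EL. If $M^+=\emptyset$, the answer is yes in EL⊥, and in EL it is yes iff no negative model is universal. If $M^+\neq\emptyset$ and some negative model is universal, the answer is no. We may assume that neither case occurs.

Call an EL concept $C$ a *witness* for $(p,n)$ if
$$\mathrm{at}(C)\cap\mathrm{at}(p)\subseteq\mathrm{at}(n)\quad\text{and}\quad n\not\models C.$$
An obstruction of $n$ that is false in $p$ is a witness, because all its other atoms hold in $n$. Conversely, a witness entails an obstruction of $n$, which must be false in $p$. By Lemma 10, (O) fails iff there is a witness for some positive $p$ and some maximal negative $n$.

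Let $\Delta$ be the domain of the disjoint union of the inputs and one universal point $u$. Define
$$R(C)=\{(x,y)\in\Delta^2\mid\mathrm{at}(C)\cap\mathrm{at}(x)\subseteq\mathrm{at}(y)\}.$$
Then $C$ is a witness iff $(p,n)\in R(C)$ and $(u,n)\notin R(C)$.

For $R\subseteq\Delta^2$, let $\sigma_r(R)$ contain $(x,y)$ iff every $r$-successor $x'$ of $x$ has $(x',y')\in R$ for some $r$-successor $y'$ of $y$. We have
$$R(\top)=\Delta^2,\qquad R(A)=\{(x,y)\mid x\models A\Rightarrow y\models A\},$$
$$R(C\sqcap D)=R(C)\cap R(D),\qquad R(\exists r.C)=\sigma_r(R(C)).$$

Only the last equation needs an argument. Let $E_{x'}$ be the concept with atoms $\mathrm{at}(C)\cap\mathrm{at}(x')$. The atoms in $\mathrm{at}(\exists r.C)\cap\mathrm{at}(x)$ are the $\exists r.D$ with $E_{x'}\sqsubseteq D$ for some $r$-successor $x'$ of $x$. They all hold in $y$ iff each $\exists r.E_{x'}$ does. Finally, $y'\models E_{x'}$ iff $(x',y')\in R(C)$.

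**ExpTime.** Close the relations $\Delta^2$ and $R(A)$ under intersection and the maps $\sigma_r$. This computes all relations $R(C)$ in exponential time, and so decides revisability in EL.

**PSpace.** Call $R$ *$k$-definable* if $R=R(C)$ for some $C$ of depth at most $k$. The *$k$-generators* are the relations $R(A)$ and, for $k>0$, the relations $\sigma_r(R')$ with $R'$ being $(k-1)$-definable. A relation is $k$-definable iff it is the intersection of the $k$-generators that contain it.

This gives a recursive test that enumerates all relations $R'$ and uses polynomial space at each of $k$ levels. Hence the existence of a witness of depth at most $|\Delta|$ is decidable in polynomial space. By Lemma 15, this settles acyclic inputs in both logics, since $\mathrm{at}(M^+)$ is then finite.

For arbitrary finite inputs in EL⊥, we proceed in three steps.

1. Test whether $\mathrm{at}(M^+)$ is finite, and reject if it is not. It is finite iff no cycle is reachable from the distinguished tuple in the product of the positive models. This is a reachability question on tuples, so it is in PSpace.
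2. Reject if a maximal negative model has obstructions of unbounded depth. They cannot all belong to the finite set $\mathrm{at}(M^+)$.
3. Accept iff there is no witness of depth at most $|\Delta|$. This is correct by Lemma 15.

**coNP.** Let $S$ be a set of nodes at the same depth of a finite tree, and let $w(S)$ be the total number of nodes in their subtrees. We claim that every EL concept $C$ excluding $S$ has a generalisation that excludes $S$ and has at most $w(S)$ occurrences of concept names and quantifiers.

Use induction on the depth of $C$. Assign each node of $S$ to one conjunct false in it, and drop the unused conjuncts. A concept name with assigned set $S'\neq\emptyset$ costs $1\le w(S')$. For a conjunct $\exists r.D$ with assigned set $S'\ne\emptyset$, apply the induction hypothesis to $D$ and the set $S''$ of $r$-successors of $S'$. The cost is at most $1+w(S'')\le w(S')$. Summing over the conjuncts proves the claim.

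So every obstruction of a tree is equivalent to a concept of linear size. Non-revisability is certified by $p$, $n$ and such a concept $C$, and is verified by computing $R(C)$. ∎

### Lower bounds in Theorem 14

Let SEP be the following problem: given finite models $p_1,\dots,p_m,q$ with $m\ge2$, is some EL concept true in all $p_i$ and false in $q$? Equivalently, does $q$ fail to simulate the product of the $p_i$?

SEP is ExpTime-hard (Funk et al., 2019; see also the product simulation problem in ten Cate et al., 2023, Appendix D.9). We may assume that all distinguished elements satisfy a concept name $T$, by making a fresh name true everywhere. We also need two restricted versions.

**Lemma 17.** *Over one role name and concept names $T,F$, with all distinguished elements satisfying $T$, SEP is NP-hard for trees and PSpace-hard for acyclic models.*

*Proof.* Let $\varphi$ be a CNF with variables $x_1,\dots,x_k$ and $m\geq2$ non-empty clauses. Nodes are labelled $\{T,F\}$ unless stated otherwise.

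*Trees.* Below the root of $p_j$, put a path of $k$ nodes for each literal of clause $j$. For the literal $x_i$, label its $i$-th node $\{T\}$. For $\neg x_i$, label it $\{F\}$. Below the root of $q$, put a path of $k$ nodes for each $i\le k$, with the $i$-th node unlabelled.

The branches of the product correspond to choices of one literal per clause. A branch is simulated by a branch of $q$ iff it has an unlabelled node, that is, iff the choice is contradictory. So the instance is positive iff $\varphi$ is satisfiable.

*Acyclic models.* Let $\Psi=Q_1x_1\cdots Q_kx_k\,\varphi$ with $Q_1=\exists$. The model $p_j$ has a root with level 0 and flag 0. It also has nodes $(i,v,b)$ with level $1\le i\le k$, label $\{v\}$ for $v\in\{T,F\}$, and flag $b\in\{0,1\}$.

For $1\le i\le k$ and each $v$, a node with level $i-1$ and flag $b$ has an edge to $(i,v,b')$. Here $b'=1$ iff $b=1$ or setting $x_i$ to $v$ satisfies clause $j$. The nodes $(k,v,1)$ have an edge to an unlabelled leaf.

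For $w\in\{T,F\}^i$, let $\pi_w$ be the tuple of the product reached by following $w$ in every $p_j$. If $i<k$, its successors are $\pi_{wT}$ with label $\{T\}$, $\pi_{wF}$ with label $\{F\}$, and unlabelled tuples. If $i=k$, it has a successor iff $w$ satisfies $\varphi$.

To build $q$, take for each $L\subsetneq\{T,F\}$ a node $u_L$ labelled $L$, followed by a path of $k$ fully labelled nodes. It simulates a tuple of positive level iff the label of the tuple is contained in $L$. Now define sets $Z_i$ of fully labelled nodes.

- $Z_k$ consists of one leaf.
- If $Q_{i+1}=\exists$, then $Z_i$ consists of one node, with successors $Z_{i+1}\cup\{u_\emptyset\}$.
- If $Q_{i+1}=\forall$, then $Z_i=\{z_T,z_F\}$. The node $z_T$ has successors $Z_{i+1}\cup\{u_{\{F\}}\}$, and $z_F$ has successors $Z_{i+1}\cup\{u_{\{T\}}\}$.

In the existential case, the node of $Z_i$ simulates $\pi_w$ iff both $\pi_{wT}$ and $\pi_{wF}$ are simulated by members of $Z_{i+1}$. In the universal case, $z_v$ simulates $\pi_w$ iff $\pi_{wv}$ is simulated by a member of $Z_{i+1}$.

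By downward induction on $i$, some member of $Z_i$ simulates $\pi_w$ iff $\Psi$ is false once its first $i$ variables are fixed to $w$. Let $q$ be the node of $Z_0$. The instance is positive iff $\Psi$ is true. ∎

We now reduce SEP to non-revisability. The idea is to let the minimality of an obstruction enforce the positive examples.

Take an instance whose distinguished elements satisfy $T$. Fix a role name $r$ and a fresh concept name $X$, empty in the instance. For $1\le i\le m$, put $\mu_i=\exists r^{i-1}.X$, and let
$$W=\{\mu_1,\dots,\mu_m\}\cup\{\exists r^j.\top\mid1\le j<m\}.$$
The sets $W$ and $W\setminus\{\mu_i\}$ are closed under entailment, so each defines a concept.

Let $s_0$ be the canonical model for $W$, with an extra $r$-edge from its root to $q$. For $i\geq1$, let $s_i$ be the canonical model for $W\setminus\{\mu_i\}$, with an extra $r$-edge from its root to $p_i$. Then
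$$\mathrm{at}(s_0)=W\cup\{\exists r.D\mid q\models D\},\qquad \mathrm{at}(s_i)=(W\setminus\{\mu_i\})\cup\{\exists r.D\mid p_i\models D\}.$$
Let $S=\{s_0,\dots,s_m\}$. Since $T$ excludes $S$, the obstructions of $S$ are EL concepts. Call an EL concept *marked* if $X$ occurs in it at each of the depths $0,\dots,m-1$. This property is invariant under equivalence.

**Lemma 18.** *The instance of SEP is positive iff $S$ has a marked obstruction.*

*Proof.* Let $D$ be true in all $p_i$ and false in $q$. The atom $\beta=\exists r.(D\sqcap T)$ is not in $W$. It is therefore false in $s_0$, and it is true in $s_1,\dots,s_m$. The concept with atoms $W\cup\mathrm{at}(\beta)$ excludes $S$, so it entails an obstruction $E$. For $i\geq1$, the only one of these atoms false in $s_i$ is $\mu_i$. Hence every $\mu_i$ belongs to $\mathrm{at}(E)$, and $E$ is marked.

Conversely, let $E$ be a marked obstruction. It has the conjunct $X$ and positive depth, so it is not equivalent to an atom. Hence no single atom of $\mathrm{at}(E)$ excludes $S$. In other words, each is true in some $s_j$.

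The only atoms that mention $X$ and are true in some $s_j$ are the $\mu_i$. As $E$ is marked, all $\mu_i$ belong to $\mathrm{at}(E)$, and no other atom of $\mathrm{at}(E)$ entails $\mu_i$. So $\mathrm{at}(E)\setminus\{\mu_i\}$ defines a strict generalisation of $E$, which must hold in some $s_j$. We have $j=i$, because every other $s_j$ satisfies $\mu_i$ and would then satisfy $E$.

Choose $\beta\in\mathrm{at}(E)$ false in $s_0$. Then $\beta\notin W$, and by the previous paragraph $\beta$ holds in each of $s_1,\dots,s_m$. Thus $\beta=\exists r.D$ for some $D$ that is true in all $p_i$ and false in $q$. ∎

Let $n$ be a new unlabelled root with $r$-edges to the members of $S$, and let $N>m$ be the number of elements of this model. The obstructions of $n$ are:

- the concept names;
- the concepts $\exists s.\top$ for role names $s\ne r$; and
- the concepts $\exists r.E$, where $E$ is an obstruction of $S$.

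Let $p$ be a root with $m$ paths of $N$ nodes each below it. Every edge carries all role names. Every node carries all concept names, except that the $i$-th node of the $i$-th path lacks $X$. If the SEP instance has cycles, add a loop with all role names at the end of each path.

The model $p$ satisfies the obstructions of the first two kinds. For the third kind, $E$ has depth less than $N$ in the acyclic case, by Lemma 15. So in both cases, the first node of the $i$-th path satisfies $E$ iff $X$ does not occur in $E$ at depth $i-1$. Thus $p$ violates $\exists r.E$ iff $E$ is marked.

By Lemma 18, (O) holds for $(\{p\},\{n\})$ iff the SEP instance is negative. The concept $T$ excludes $n$, so by Theorem 9(c), (O) is equivalent to revisability in EL. This gives ExpTime-hardness for EL.

For the instances of Lemma 17, $p$ is a finite tree over $\{r,T,F,X\}$. So $\mathrm{at}(p)$ is finite, and (O) is also equivalent to revisability in EL⊥, by Theorem 9(b). The model $n$ is a tree if the instance consists of trees, and it is acyclic if the instance is acyclic. This gives the coNP and PSpace lower bounds for both logics and completes the proof of Theorem 14. ∎
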